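# Sharp limits for monitoring networks whose edges share node-level noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Edges of a similarity network that meet at a node are computed from common data, and are therefore dependent. We determine how quickly a change in the mean of such a network can be detected. Each edge carries standard Gaussian white noise, which may be an arbitrary function of independent latent processes at its two endpoints. The change is at least as large as a given weighted pattern, with unknown signs and node labels. For every pattern with at most $N^{3/2-\delta}$ edges on $N$ nodes, we find the minimax detection delay with its leading constant, under growth conditions on the delay, the change time and the false alarm level. One algorithm, based on an entropy-regularised fractional matching, attains this delay without knowing the pattern. For patterns of any density, the delay is determined up to logarithmic factors by the largest entry and the Euclidean norm. For changes initiated by at most $N^{1/2-\delta}$ nodes, a lower bound of the same order holds even for independent Gaussian snapshots with a known covariance. These results quantify how far the network monitoring procedure of Chen, Okhrin and Wang can be improved.

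**Keywords:** Change point, network, dyadic dependence, fractional matching, minimax lower bound

## 1 Introduction

Chen, Okhrin and Wang (2021) proposed the Network Sequential Monitoring (NSM) algorithm for weighted networks. They distinguish node-initiated from edge-initiated changes, and their simulations show large gains from aggregating the edges at a node. Their theory allows spatial dependence but makes no use of the network structure. In their application, an edge is the cosine similarity of two message streams. Even if all streams were independent, two edges at a common node would not be. Noise can therefore be initiated by nodes, just as changes can. We ask how much the structure of a change is worth in that situation.

The dependence in question is called *dyadic*, and is familiar from exchangeable arrays (Aldous, 1981). Existing optimality results for structured signals mostly assume independence. For independent coordinates, the sharp sparse detection boundary is due to Ingster (1997) and Donoho and Jin (2004), and Chan (2017) gave a sequential counterpart. For independent edges, Yu et al. (2021) bound the minimax monitoring delay up to logarithmic factors, and Elimelech and Huleihel (2025) study arbitrary planted subgraphs. Under dependence, Hall and Jin (2010) and Kotekal and Gao (2021) treat particular Gaussian covariance structures. Padilla et al. (2022) localise changes in networks with random latent positions. Janson (2004) and Nguyen and Fithian (2025) give tail bounds and testing procedures under a dependency graph. To our knowledge, no sharp detection boundary for general patterns was known under dyadic dependence.

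This paper gives such a boundary, for edge noise that is marginally standard Gaussian and white. Under the growth conditions of Section 2.1, the minimax delay for any pattern with at most $N^{3/2-\delta}$ edges is asymptotically the smallest of three explicit quantities. As an example, suppose that about $N$ edges change by at least $c$, and that the change time and the inverse false alarm level are $N^{o(1)}$. The delay is then asymptotically $2r c^{-2}\log N$, where $r=1$ for a star, $r=2-\sqrt3$ for a clique and $r=3-2\sqrt2$ for a perfect matching. The star, which degree monitoring finds most easily under independence, is the hardest of the three.

Two arguments carry the result. The first shows that an entropy-regularised fractional matching of the squared CUSUM statistics has an exponential null tail with asymptotically the best rate. The second builds a noise distribution that occasionally contains a copy of the pattern. Nodes draw roles in the pattern independently, and the unused edges are adjusted so that every edge remains exactly Gaussian.

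Section 2 presents the model, the algorithm and the theorems. Section 3 evaluates the delay for node-initiated and edge-initiated changes and compares it with NSM. Section 4 concludes, and Section 5 contains the proofs.

## 2 Online change detection under dyadic noise

### 2.1 Description of the network

Let $N\ge8$ and $L=\log N$. Let $\mathcal E$ be the set of the $p=N(N-1)/2$ unordered pairs of nodes. We identify a graph with its edge set. An array $(Z_e)_{e\in\mathcal E}$ is *dyadic* if $Z_{ij}=f_{ij}(\xi_i,\xi_j)$ for measurable functions $f_{ij}$ and independent random elements $\xi_1,\dots,\xi_N$. Randomness private to an edge can be attached to one of its endpoints, so independent edges are a special case. A dyadic array is *standard* if every entry is $N(0,1)$.

We observe
$$X_{e,t}=\mu_e+\theta_e\mathbf 1(t>\tau)+W_{e,t},\qquad e\in\mathcal E,\quad t=1,2,\dots$$
The noise belongs to the class $\mathcal W$ defined by two requirements:

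- each series $W_e=(W_{e,t})_{t\ge1}$ consists of independent $N(0,1)$ variables;
- the array of series $(W_e)_{e\in\mathcal E}$ is dyadic.

A detector is a possibly randomised stopping time $\hat\tau$. It is *valid* at level $\alpha\in(0,1/2]$ if $\mathbb P(\hat\tau<\infty)\le\alpha$ when $\theta=0$, for all $\mu$ and all $W\in\mathcal W$. The false alarm proof for NSM uses only the law of each individual series, so edge-based NSM is valid in this sense.

A *pattern* is a nonzero vector $\vartheta\in[0,\infty)^{\mathcal E}$, with support $H$. It defines the class of changes
$$\Theta(\vartheta)=\{\theta:\text{ for some permutation }\sigma,\ |\theta_{\sigma(v)\sigma(w)}|\ge\vartheta_{vw}\text{ for all }vw\in\mathcal E\}.$$
For positive integers $T$ and $n$, the power of a detector at delay $n$ is
$$\operatorname{pow}_n(\hat\tau)=\inf\,\mathbb P(\hat\tau\le\tau+n),$$
where the infimum is over $T\le\tau\le2T$, $\theta\in\Theta(\vartheta)$, $\mu\in\mathbb R^{\mathcal E}$ and $W\in\mathcal W$.

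Write $\Lambda=\log(T/\alpha)$. Limits are taken as $N\to\infty$, and $\vartheta,T,\alpha,n$ may all depend on $N$. We use the following conditions.

- **(A1)** $n=o(T)$ and $\log\Lambda=o(L)$.
- **(A2)** $\log n=o(L+\Lambda)$.
- **(A3)** $|H|\le N^{3/2-\delta}$ for a fixed $\delta\in(0,1/2]$.

For instance, (A1) and (A2) hold if $T$ and $1/\alpha$ are positive powers of $N$ and $n=N^{o(1)}$. Condition (A1) implies $\Lambda\to\infty$.

### 2.2 Algorithm for change detection

A *fractional matching* is a vector $x\in[0,\infty)^{\mathcal E}$ with $\sum_{e\ni i}x_e\le1$ at every node $i$. Let $\mathcal M$ be the set of these vectors, and write $|x|=\sum_e x_e$. With $K=(4L)^5$ and $0\log0=0$, define
$$M(Y)=\max_{x\in\mathcal M}\sum_e x_e\Big\{\frac{Y_e^2}{2}-\log(KN^2x_e)\Big\},\qquad S_u(Y)=\sum_e\mathbf 1(Y_e^2\ge2u).$$
The first statistic is the value of a concave maximisation problem. Its constraint stops a node from being counted more than once, and its entropy term rewards evidence that is spread over many edges. The second is an exceedance count of higher criticism type. Let $\bar\Phi$ be the standard normal tail function, and put $q_u=2\bar\Phi(\sqrt{2u})\le\mathrm e^{-u}$.

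> **Algorithm 1.** At each time $t\ge2$ and for each $1\le h<t$, compute
> $$Y_e=\sqrt{\frac{h(t-h)}t}\Big(\frac1{t-h}\sum_{s=h+1}^tX_{e,s}-\frac1h\sum_{s=1}^hX_{e,s}\Big),\qquad \ell=\log\frac{8Lh(1+\log h)^2(t-h)^2}{\alpha}.$$
> Stop at the first $t$ for which, for some $h$, one of the following holds:
>
> (a) $M(Y)\ge(1+7/L)\ell$;
>
> (b) $S_u(Y)\ge pq_u+\sqrt{N^3q_u\ell}+N\ell$ for some integer $1\le u\le L$.

Apart from the data, the only input is $\alpha$.

### 2.3 Theoretical guarantee and lower bound

We begin with false alarms.

**Theorem 1.** *Algorithm 1 is valid for every $N\ge8$ and $\alpha\in(0,1/2]$.*

For a nonempty $F\subseteq H$, let $d_F$ be its maximum degree, and put
$$k_F=\frac{|F|}{d_F},\qquad c_F=\min_{e\in F}\vartheta_e,\qquad D_F=\sqrt{2\log(N^2/d_F)}-\sqrt{2\log k_F}.$$
One may read $k_F$ as the effective number of nodes behind $F$. Define $n^*=\min(n_1,n_2,n_3)$, where
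$$n_1=\min_{\substack{x\in\mathcal M,\ |x|\ge1\\ \operatorname{supp}x\subseteq H}}\frac{2\Lambda+2\sum_ex_e\log(N^2x_e)}{\sum_ex_e\vartheta_e^2},$$
$$n_2=\min_{F\subseteq H:\ k_F\ge\Lambda}\frac{D_F^2}{c_F^2},\qquad n_3=\min_{F\subseteq H:\ |F|\ge N^{5/4}}\frac{2\log(N^{3/2}/|F|)}{c_F^2}.$$
An empty minimum is $\infty$. The term $n_1$ pools the evidence carried by typical values of the changed edges. The term $n_2$ uses those changed edges that the noise happens to amplify. The term $n_3$ uses a small excess in the number of exceedances across the whole network.

**Theorem 2.** *Assume (A1)–(A3) and fix $\epsilon\in(0,1)$. If $n\ge(1+\epsilon)n^*$, then Algorithm 1 has $\operatorname{pow}_n\to1$.*

Our main result is the matching lower bound. It applies to detectors that know $\vartheta$, $T$ and $\mu$.

**Theorem 3.** *Assume (A1)–(A3) and fix $\epsilon\in(0,1)$. If $n\le(1-\epsilon)n^*$, then every valid detector has $\operatorname{pow}_n\le\alpha+o(1)$.*

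In this regime, no use of degrees, spectra or exhaustive subgraph search improves on Algorithm 1 at first order, whatever the pattern.

### 2.4 Extensions to dense changes and independent snapshots

Without sparsity, we still obtain the delay up to logarithmic factors. At that resolution the arrangement of the changed edges is irrelevant.

**Theorem 4.** *Assume (A1). For any pattern, let*
$$n^\circ=\min\{\|\vartheta\|_\infty^{-2},\ N^{3/2}\|\vartheta\|_2^{-2}\}.$$
*If $n\ge(L+\Lambda)^2n^\circ$, then Algorithm 1 has $\operatorname{pow}_n\to1$. If $n\le n^\circ/L^4$, then every valid detector has $\operatorname{pow}_n\le\alpha+o(1)$.*

The noise used for these two lower bounds is not jointly Gaussian, and it links different edges at different times. For node-initiated changes, neither feature is needed to obtain the right order. The next result lies within the independent Gaussian model of Chen, Okhrin and Wang.

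**Theorem 5.** *Assume (A1) and (A2), and suppose that $H$ is covered by $k\le N^{1/2-\delta}$ nodes for a fixed $\delta\in(0,1/2]$. Let $\mu=0$ and $W_{ij,t}=(U_{i,t}+U_{j,t})/\sqrt2$, with independent $U_{i,t}\sim N(0,1)$. Let $\hat\tau$ have false alarm probability at most $\alpha$ under this one law. If $n\le\delta n^*/16$, then $\mathbb P(\hat\tau\le\tau+n)\le\alpha+o(1)$ for some $\tau\in[T,2T]$ and some nonnegative $\theta\in\Theta(\vartheta)$.*

## 3 Node-initiated and edge-initiated changes

Consider a change of size $c$ in which about $N^a$ nodes each alter about $N^b$ edges. The case $b=1$ is node-initiated, and small $b$ describes edge-initiated changes.

**Corollary 6.** *Fix $a,b\in[0,1]$ with $a+b<3/2$, and assume (A1), (A2) and $\Lambda=o(L)$. Let $\vartheta=c\mathbf 1_H$, where $H$ has $N^{a+b+o(1)}$ edges, has maximum degree $N^{b+o(1)}$ and is covered by $N^{a+o(1)}$ nodes.*

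*(i) We have $n^*=\{2r(a,b)+o(1)\}L/c^2$, where*
$$r(a,b)=\begin{cases}(\sqrt{2-b}-\sqrt a)^2,&a+b\le5/4,\\ \min\{(\sqrt{2-b}-\sqrt a)^2,\ 3/2-a-b\},&a+b>5/4.\end{cases}$$

*(ii) Edge-based NSM, tuned as in Theorem 1 of Chen, Okhrin and Wang (2021), has $\operatorname{pow}_n\le\alpha+o(1)$ if $n\le2(1-\epsilon)(2-\sqrt a)^2L/c^2$ for a fixed $\epsilon\in(0,1)$.*

The table gives delays in units of $2c^{-2}\log N$, rounded to two decimals.

| Changed edges | $(a,b)$ | Minimax | Lower bound for NSM |
|---|---|---|---|
| One edge | $(0,0)$ | 2 | 4 |
| All edges at one node | $(0,1)$ | 1 | 4 |
| Clique on $\sqrt N$ nodes | $(1/2,1/2)$ | 0.27 | 1.67 |
| Perfect matching | $(1,0)$ | 0.17 | 1 |
| All edges at $N^{0.45}$ nodes | $(0.45,1)$ | 0.05 | 1.77 |

The gap in the first row reflects only the conservative threshold of NSM. The ratio of the last two columns is unbounded as $a+b\uparrow3/2$. For fixed $a+b<3/2$, however, no valid detector beats the order $c^{-2}\log N$ needed for a single edge. With independent edges, by contrast, shifting all edges at one node by $c$ moves its standardised degree by about $c\sqrt N$. Note also that $r(a,1)$ equals the Ingster–Donoho–Jin boundary for $N^a$ signals among $N$ independent series.

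Fractional matchings appear directly when false alarms are costly. For a fixed graph $H$ and $\vartheta=c\mathbf 1_H$, the definition of $n^*$ gives
$$n^*\sim\frac{4L+2\Lambda/\nu(H)}{c^2},$$
where $\nu(H)$ is the largest value of $|x|$ over fractional matchings supported on $H$. A triangle has $\nu=3/2$, so its coefficient of $\Lambda$ is two thirds of that of a single edge, although any two of its edges meet.

## 4 Conclusion

Under dyadic noise, the shape of a sparse change determines the constant in the minimax delay, but it affects the order by at most logarithmic factors once the edge shifts are given. A matching statistic and an exceedance count together attain the limit.

The results assume that each edge series is Gaussian and white with known variance. The lower bounds use the fact that $\Theta(\vartheta)$ contains changes larger than the pattern. We have not determined the leading constant for dense patterns, or for the smaller class of independent, jointly Gaussian snapshots. In that class Theorem 5 gives the order only for changes covered by at most $N^{1/2-\delta}$ nodes.

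## 5 Proof of theoretical results

We use three published results and one elementary bound.

- **(F1)** (Finner, 1992.) If $(R_e)$ is a nonnegative dyadic array and $x\in\mathcal M$, then $\mathbb E\prod_eR_e^{x_e}\le\prod_e(\mathbb ER_e)^{x_e}$.
- **(F2)** (Balinski, 1965.) Every extreme point of $\mathcal M$ is supported on a node-disjoint union of single edges of weight $1$ and odd cycles with edge weights $1/2$.
- **(F3)** (Erdős and Rényi, 1964.) Let $B$ be an $N\times N$ matrix of independent Bernoulli$(2L/N)$ variables. With probability tending to one, some permutation $\sigma$ has $B_{\sigma(v)v}=1$ for all $v$.
- **(F4)** For a dyadic array of indicators $(I_e)$ and a graph $F$, we have $\operatorname{Var}\sum_{e\in F}I_e\le2d_F\sum_{e\in F}\mathbb EI_e$. Indeed, disjoint edges are independent, each edge meets at most $2d_F$ edges of $F$ including itself, and $\operatorname{Cov}(I_e,I_f)\le(\mathbb EI_e+\mathbb EI_f)/2$.

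From Section 5.2 onwards, inequalities are asserted for all large $N$.

### 5.1 False alarms

The next proof relates the entropy term to a randomly perturbed maximum, in the spirit of Hazan and Jaakkola (2012).

**Lemma 7.** *If $Y$ is a standard dyadic array, then $\mathbb E\exp\{M(Y)/(1+7/L)\}\le2$.*

*Proof.* Let $\beta=1-1/L\ge1/2$. Let the $G_e$ be uniform on $(0,1)$, independent of each other and of $Y$. Put
$$\omega_e=\beta(Y_e^2/2-\log G_e)-\log(4L^{3/2}N^2),\qquad \Omega=\max_{z\in\mathcal M}\sum_ez_e\omega_e.$$
The array $\omega$ is dyadic. Since $\mathbb E\,\mathrm e^{\beta Y_e^2/2}=L^{1/2}$ and $\mathbb EG_e^{-\beta}=L$, we have $\mathbb E\,\mathrm e^{\omega_e}=(2N)^{-2}$.

By (F2), an extreme point $z$ that covers $j$ nodes has $2|z|=j$ and is determined by a permutation of those nodes. There are therefore at most $N^j$ such points. Summing over extreme points and applying (F1),
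$$\mathbb E\,\mathrm e^{\Omega}\le\sum_z(2N)^{-2|z|}\le\sum_{j\ge0}N^j(2N)^{-j}=2.\tag{1}$$

Now fix $Y$ and let $x$ attain $M(Y)$. On the support of $x$, put $\lambda_e=Y_e^2/2-\log(KN^2x_e)$. Each $\lambda_e$ is nonnegative, since otherwise setting $x_e=0$ would increase the objective. For $e=ij$ in this support, define
$$\pi_e=\min(1,L^2x_e),\qquad y_e=\frac{x_e}{\pi_e}\mathbf 1(G_e\le\pi_e),\qquad z_e=\frac{y_e}{\max\{1,y(i),y(j)\}},$$
where $y(i)=\sum_{f\ni i}y_f$. Set $y_e=z_e=0$ elsewhere. Then $z\in\mathcal M$.

Given $G_e\le\pi_e$, each of $y(i)$ and $y(j)$ has mean at most $1+L^{-2}$. Each has variance at most $L^{-2}$, because $x_f^2(1-\pi_f)/\pi_f\le x_f/L^2$. The denominator of $z_e$ thus has conditional mean at most $1+L^{-2}+2L^{-1}$. Jensen's inequality gives $\mathbb E_Gz_e\ge x_e(1+1/L)^{-2}$.

If $z_e>0$, then $G_e\le L^2x_e$. Using $\log N^2=\beta\log N^2+2$, $\beta\ge1/2$ and $16\mathrm e^4<4^5$, we get
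$$\omega_e\ge\beta\{Y_e^2/2-\log(L^2N^2x_e)\}-\log(4\mathrm e^2L^{3/2})\ge\beta\lambda_e.$$
Consequently
$$\mathbb E_G\Omega\ge\beta(1+1/L)^{-2}M(Y)\ge M(Y)/(1+7/L),$$
where the last step uses $L\ge2$. Jensen's inequality and (1) finish the proof. ∎

*Proof of Theorem 1.* When $\theta=0$, each CUSUM array $Y$ is standard dyadic. By Lemma 7, rule (a) fires at a given $(h,t)$ with probability at most $2\mathrm e^{-\ell}$.

By (F1) with $x_e=1/N$, we have $\mathbb E\,\mathrm e^{sS_u/N}\le\exp\{(pq_u/N)(\mathrm e^s-1)\}$ for $s\ge0$. The right side is the moment generating function of a Poisson variable with mean $pq_u/N\le Nq_u/2$. Bernstein's bound shows that rule (b) fires at a given $(h,t,u)$ with probability at most $\mathrm e^{-\ell}$. Hence
$$\mathbb P(\hat\tau<\infty)\le\sum_{h<t}2L\mathrm e^{-\ell}=\frac\alpha4\sum_{h\ge1}\frac1{h(1+\log h)^2}\sum_{j\ge1}\frac1{j^2}\le\alpha.\qquad∎$$

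### 5.2 Detection delay

Take $h=\tau$ and $t=\tau+n$, and put $\tilde n=\tau n/(\tau+n)\sim n$. Both statistics are invariant under relabelling and sign changes. We may therefore assume that $Y=\sqrt{\tilde n}\,\theta+Z$, with $\theta\ge\vartheta$ and $Z$ standard dyadic. All bounds below are uniform in $\tau,\theta,\mu$ and $W$. Condition (A1) gives $\ell=O(L+\Lambda)=N^{o(1)}$, and with (A2) it gives $\ell=\Lambda+o(L+\Lambda)$.

Let $\Delta_u=\mathbb ES_u-pq_u$, to which every edge contributes a nonnegative amount. By (F4), $\operatorname{Var}S_u\le N^3q_u+2N\Delta_u$. By Chebyshev's inequality, rule (b) fires with probability tending to one if
$$\Delta_u\big/\big(\sqrt{N^3q_u\ell}+N\ell\big)\to\infty.\tag{2}$$

We record two consequences of (A3). For $x$ admissible in $n_1$, Jensen's inequality gives
$$\Gamma(x):=\Lambda+\sum_ex_e\log(N^2x_e)\ge\Lambda+|x|\log\frac{N^2|x|}{|H|}\ge\Lambda+\frac{|x|L}2.\tag{3}$$
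Also,
$$D_F=\sqrt{2\log(N^2/|F|)+2\log k_F}-\sqrt{2\log k_F}\in[\sqrt L/4,\ 2\sqrt L].\tag{4}$$

*Proof of Theorem 2.* We have $\tilde n\ge(1+\epsilon/2)n^*$. Passing to subsequences, we treat the three terms separately. Below, $\zeta\in(0,1)$ is a small constant depending on $\epsilon$.

*Case $n^*=n_1$.* Let $x$ attain $n_1$. Write $\Gamma=\Gamma(x)$ and $\|y\|_x^2=\sum_ex_ey_e^2$. Then $\tilde n\|\theta\|_x^2\ge(2+\epsilon)\Gamma$. By (3), $\mathbb E\|Z\|_x^2=|x|=o(\Gamma)$ and $|x|\log K=o(\Gamma)$. The triangle inequality yields
$$M(Y)\ge\tfrac12\|Y\|_x^2-(\Gamma-\Lambda)-|x|\log K\ge\Lambda+\{\epsilon/2-o_{\mathbb P}(1)\}\Gamma.$$
The threshold in rule (a) is $\Lambda+o(\Gamma)$, so it is exceeded with probability tending to one.

*Case $n^*=n_2$.* Let $F$ attain $n_2$. By (4), $\sqrt{\tilde n}\,c_F\ge D_F+2\zeta\sqrt L$. Put
$$z=\sqrt{2\log k_F}-\zeta\sqrt L,\qquad q=\bar\Phi(z),\qquad F'=\{e\in F:Z_e\ge z\}.$$
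If $z\le0$, then $k_Fq\ge\Lambda/2$. If $z>0$, then $z^2/2\le\log k_F-\zeta^2L/2$, so $k_Fq\ge N^{\zeta^2/2-o(1)}\ge\Lambda/2$. By (F4),
$$\mathbb P(|F'|<|F|q/2)\le8/(k_Fq)\to0.$$
On $F'$ we have $Y_e^2/2\ge\log(N^2/d_F)+\zeta^2L/2$. Taking $x=\mathbf 1_{F'}/d_F\in\mathcal M$ shows that, with probability tending to one,
$$M(Y)\ge(\Lambda/4)(\zeta^2L/2-\log K).$$
This is of larger order than $L+\Lambda$, so rule (a) fires.

*Case $n^*=n_3$.* Let $F$ attain $n_3$. Put $\rho=\log(N^{3/2}/|F|)\in[\delta L,L/4]$ and $u=\lfloor4\rho\rfloor$. Then $\sqrt{\tilde n}\,c_F\ge(1+\zeta)\sqrt{2\rho}$ and $q_u\le\mathrm e^{1-4\rho}$. For $e\in F$,
$$\mathbb P(Y_e^2\ge2u)-q_u\ge\bar\Phi\big((1-\zeta)\sqrt{2\rho}\big)-q_u\ge\mathrm e^{-(1-\zeta)\rho}.$$
With $R=N^{3/2}\mathrm e^{-2\rho}\ge N$, this gives $\Delta_u\ge RN^{\zeta\delta}$. The denominator in (2) is at most $RN^{o(1)}$, so (2) holds. ∎

### 5.3 Two lemmas for the lower bounds

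Put $\Lambda_0=\Lambda-\log n$, which tends to infinity under (A1). For sequences of laws $P$ and $Q$, write $Q\preceq_AP$ if
$$\mathbb E_Q\psi\le\mathrm e^A\,\mathbb E_P\psi+o(1)\quad\text{uniformly over measurable }0\le\psi\le1.$$
Call $(P,Q)$ an *admissible pair* if $P$ is the law of a standard dyadic array and $Q$ is a mixture of laws of arrays $\sqrt n\,\theta+Z$, with $\theta\in\Theta(\vartheta)$ and $Z$ standard dyadic.

The first lemma is a block argument of the kind used by Lai (1998).

**Lemma 8.** *Assume (A1). If an admissible pair satisfies $Q\preceq_AP$ with $\Lambda_0-A\to\infty$, then every valid detector has $\operatorname{pow}_n\le\alpha+o(1)$.*

*Proof.* Divide time into consecutive blocks of length $n$. From an array $Y$, generate a block as
$$X_{e,t}=n^{-1/2}Y_e+G_{e,t}-\bar G_e,$$
where the $G_{e,t}$ are independent $N(0,1)$ variables and $\bar G_e$ is their block average. If $Y_e\sim N(\sqrt n\,\theta_e,1)$, the values of edge $e$ in the block are independent $N(\theta_e,1)$.

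Independent blocks with $Y\sim P$ thus give a no-change law $\mathbb P_0$ with noise in $\mathcal W$. There are at least $T/(2n)$ multiples of $n$ in $[T,2T]$. By validity, one of them, $\tau$, satisfies
$$\mathbb P_0(\tau<\hat\tau\le\tau+n)\le2n\alpha/T=2\mathrm e^{-\Lambda_0}.$$
Now draw a component of $Q$ and generate all blocks after $\tau$ independently from it. This is a mixture of laws allowed in $\operatorname{pow}_n$. Let $\psi(Y)$ be the conditional probability of stopping in $(\tau,\tau+n]$ given the array of that block. It is the same function under both laws. Under the mixture,
$$\mathbb P(\hat\tau\le\tau+n)\le\alpha+\mathbb E_Q\psi\le\alpha+2\mathrm e^{A-\Lambda_0}+o(1).$$
Some component satisfies the same bound. ∎

The second lemma hides the pattern in the noise. Write $m_e=\sqrt n\,\vartheta_e$. Choose $m_0\ge0$ and let $H'=\{e:m_e>m_0\}$. Give each node $v$ a *price* $\eta_v\ge0$. Give each $e\in H'$ a *cap* $t_e\ge0$ and an *owner*, which is one of its endpoints. For $e=vw\in H'$, define
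$$\varpi_e=\frac{8L^2}{N^2}\,\mathrm e^{-\eta_v-\eta_w},\qquad g_e(y)=\frac12\sum_{\pm}\mathrm e^{\pm m_ey-m_e^2/2}\,\mathbf 1(\pm y\le m_e+t_e).$$
Norms and standard deviations of functions refer to the standard normal density $\phi$.

**Lemma 9.** *Suppose that each of the following tends to zero:*

1. *$Nm_0^4$;*
2. *$L\sum_v\max\{\mathrm e^{-t_e^2/2}:v\text{ owns }e\}$, where an empty maximum is zero;*
3. *$\sum_{e\in H'}\varpi_e\|g_e\|_\infty$;*
4. *$\sqrt N\sum_{e\in H'}\varpi_e\operatorname{sd}(g_e)$.*

*Then some admissible pair satisfies $Q\preceq_AP$ with $A=\sum_v\eta_v$.*

*Proof.* **Construction of $P$.** Each node $i$ carries the following variables, all independent:

- $B_{iv}\sim\text{Bernoulli}(2L/N)$ and $C_{iv}\sim\text{Bernoulli}(\mathrm e^{-\eta_v})$, for $1\le v\le N$;
- a uniform sign $\varsigma_i$ and a variable $U_i\sim N(0,1)$;
- a variable $V_i$ with a density $f$ specified below.

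Node $i$ *holds role* $v$ if $B_{iv}C_{iv}=1$. A pair $i<j$ is *marked* if $i$ holds $v$ and $j$ holds $w$ for some $vw\in H'$. Among such ordered pairs $(v,w)$, choose one with the largest $m_{vw}$, breaking ties in a fixed order. Call $e=vw$ the *label* of $ij$, and let $o\in\{i,j\}$ be the node playing the owner of $e$. Set
$$Y_{ij}=\begin{cases}\varsigma_i(m_e+U_o),&\text{if }ij\text{ is marked and }U_o\le t_e,\\ V_i,&\text{otherwise.}\end{cases}$$
This array is dyadic.

The first case contributes the sub-probability density $\gamma\phi$ to the law of $Y_{ij}$, where
$$\gamma=\sum_{e\in H'}\mathbb P(ij\text{ has label }e)\,g_e.$$
The function $\gamma$ depends neither on $(i,j)$ nor on $f$. The coefficient of $g_e$ is at most $\varpi_e$. Conditions 3 and 4 therefore give $\|\gamma\|_\infty\le1/2$ and $\operatorname{sd}(\gamma)^2=o(1/N)$. Put $\bar\gamma=\int\gamma\phi$ and
$$f=\frac{(1-\gamma)\phi}{1-\bar\gamma}.$$
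The variable $V_i$ is independent of which case occurs. Hence $Y_{ij}$ has density $\gamma\phi+(1-\bar\gamma)f=\phi$, and $Y$ is standard dyadic. Let $P$ be its law.

**Construction of $Q$.** We make four successive modifications.

First, if some permutation $\sigma$ has $B_{\sigma(v)v}=1$ for all $v$, take the first such $\sigma$ and set every $C_{\sigma(v)v}$ to one. Given $B$, this conditions $C$ on an event of probability $\mathrm e^{-A}$. The new law is thus at most $\mathrm e^A$ times the old one. The law of $(B,\varsigma,U,V)$ is unchanged.

Second, drop the requirement $U_o\le t_e$. This alters $Y$ only if $B_{iv}=1$ and $U_i>t_e$ for some $i$, $v$ and some $e$ owned by $v$. By condition 2, that event has probability $o(1)$.

Third, replace $V_i$ by $\varsigma_i'm_0+V_i'$, with new independent uniform signs $\varsigma_i'$ and $V_i'\sim N(0,1)$. The old and new densities have $\chi^2$ divergences from $\phi$ equal to $\operatorname{sd}(\gamma)^2/(1-\bar\gamma)^2$ and $\cosh(m_0^2)-1$, respectively. Both are $o(1/N)$. The two $N$-fold product laws are therefore within $o(1)$ of each other in total variation.

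Fourth, condition on the existence of $\sigma$. By (F3), this changes the law by $o(1)$ in total variation.

The resulting law $Q$ satisfies $Q\preceq_AP$. Given $(B,C,\varsigma,\varsigma')$, we have $Y=m'+Z$, where each $Z_{ij}$ is a fixed one of $\pm U_i$, $\pm U_j$ and $V_i'$. So $Z$ is standard dyadic. Every entry of $m'$ has modulus at least $m_0$. For $vw\in H'$, the pair $\sigma(v)\sigma(w)$ is marked, and its label $e$ has $m_e\ge m_{vw}$. Hence $m'/\sqrt n\in\Theta(\vartheta)$. ∎

### 5.4 The sharp lower bound

*Proof of Theorem 3.* We apply Lemma 9 with $m_0=0$, so that $H'=H$.

**Step 1: prices.** Let $x$ be admissible in $n_1$. The assumption $n\le(1-\epsilon)n_1$, together with (3) and (A2), gives
$$(1+\epsilon)\sum_ex_em_e^2/2\le(1-\epsilon^2)\Gamma(x)\le\Gamma(x)-\log n.$$
That is,
$$\sum_ex_e\{(1+\epsilon)m_e^2/2-\log(N^2x_e)\}\le\Lambda_0.\tag{5}$$
If instead $0<|x|<1$, apply (5) to $x/|x|\in\mathcal M$. The left side at $x$ is then at most $|x|\Lambda_0+|x|\log(1/|x|)\le\Lambda_0$. So (5) holds for every $x\in\mathcal M$ supported on $H$.

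The objective in (5) is concave, and the constraints are strictly feasible. Also $\sup_{x\ge0}x\{s-\log(N^2x)\}=N^{-2}\mathrm e^{s-1}$ for real $s$. Lagrange duality therefore provides $\eta_v'\ge0$ with
$$\sum_v\eta_v'+N^{-2}\sum_{vw\in H}\exp\{(1+\epsilon)m_{vw}^2/2-\eta_v'-\eta_w'-1\}\le\Lambda_0.$$
Put $\kappa=(1+\epsilon/2)/(1+\epsilon)<1$ and $\eta_v=\kappa\eta_v'$. Then $\Lambda_0-\sum_v\eta_v\ge(1-\kappa)\Lambda_0\to\infty$. By Hölder's inequality,
$$\sum_{vw\in H}\exp\{(1+\epsilon/2)m_{vw}^2/2-\eta_v-\eta_w\}\le(\mathrm e\Lambda_0N^2)^\kappa|H|^{1-\kappa}\le N^{2-(1-\kappa)/2+o(1)}.\tag{6}$$

**Step 2: owners and caps.** We decompose $H$ by degrees; a related decomposition is used by Elimelech and Huleihel (2025). First split $H$ into levels according to the value of $\min(\lfloor m_e\rfloor,\lceil2\sqrt L\rceil)$. Within a level, repeatedly choose a node of largest remaining degree, let it own its remaining edges, and delete those edges. For each $j\ge0$, collect into one *piece* the edges of those owners that received at least $2^j$ and fewer than $2^{j+1}$ edges in that level. There are $O(L^{3/2})$ nonempty pieces.

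When the first owner of a piece $F$ is chosen, the remaining graph contains $F$ and has maximum degree below $2^{j+1}$. Thus $d_F<2^{j+1}$, and $F$ has at most $|F|/2^j\le2k_F$ owners. Set
$$t_e=\sqrt{2\log(k_FL^3)},\qquad e\in F.$$
The quantity in condition 2 is at most $L\sum_F2L^{-3}=O(L^{-1/2})$.

**Step 3: conditions 3 and 4.** For a piece $F$, define
$$I_F=\sum_{e\in F}\varpi_e\|g_e\|_\infty,\qquad J_F=N\Big(\sum_{e\in F}\varpi_e\|g_e\|_2\Big)^2.$$
It suffices to bound both by a fixed negative power of $N$, uniformly in $F$. From the definition of $g_e$, we have $\|g_e\|_1\le1$ and
$$\|g_e\|_\infty\le\mathrm e^{m_e^2/2+m_et_e},\qquad \|g_e\|_2^2\le\mathrm e^{m_e^2}\,\bar\Phi(m_e-t_e)\le\mathrm e^{m_e^2-(m_e-t_e)_+^2/2}.\tag{7}$$

Suppose first that $k_F<\Lambda$. Then $t_e^2=o(L)$. Since $m_et_e\le\epsilon m_e^2/4+t_e^2/\epsilon$, the bounds (6) and (7) give $I_F\le N^{-(1-\kappa)/2+o(1)}$. Moreover $\|g_e\|_2^2\le\|g_e\|_\infty$ and $|F|\le\Lambda N$. By Cauchy–Schwarz,
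$$J_F\le NI_F\sum_{e\in F}\varpi_e\le8L^2\Lambda I_F\le N^{-(1-\kappa)/2+o(1)}.$$

Suppose now that $k_F\ge\Lambda$. Write $k_F=N^a$, $d_F=N^b$ and $\max_{e\in F}m_e=s\sqrt{2L}$. Since $n\le(1-\epsilon)n_2$,
$$\min_{e\in F}m_e\le\sqrt{1-\epsilon}\,D_F<2\sqrt L.$$
So $F$ is not in the top level, and its values $m_e$ differ by at most one. By (4), there is a constant $\zeta>0$ such that
$$(s+\sqrt a)^2\le2-b-\zeta.\tag{8}$$
In the same way, $n\le(1-\epsilon)n_3$ and (A3) give, after decreasing $\zeta$,
$$s^2\le3/2-a-b-\zeta\qquad\text{if }a+b\ge5/4.\tag{9}$$
The constant $\zeta$ depends only on $\epsilon$ and $\delta$. Since $t_e=(\sqrt a+o(1))\sqrt{2L}$ and $\varpi_e\le N^{-2+o(1)}$, the bounds (7) give
$$\log_NI_F\le(s+\sqrt a)^2-(2-b)+o(1)\le-\zeta+o(1)$$
and $\log_NJ_F\le E+o(1)$, where
$$E=2(a+b)-3+2s^2-(s-\sqrt a)_+^2.$$
There are three cases.

- If $s\ge\sqrt a$, then (8) gives $E=2b-3+(s+\sqrt a)^2\le b-1-\zeta\le-\zeta$.
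- If $s<\sqrt a$ and $a+b\ge5/4$, then (9) gives $E\le-2\zeta$.
- If $s<\sqrt a$ and $a+b<5/4$, then (8) gives $3s^2\le s^2+2s\sqrt a\le2-a-b-\zeta$. Hence $E\le\{4(a+b)-5-2\zeta\}/3\le-2\zeta/3$.

All conditions of Lemma 9 hold, and Lemma 8 completes the proof. ∎

### 5.5 Remaining proofs

*Proof of Theorem 4.* For the upper bound, use the notation of Section 5.2 and put $J=L+\Lambda$. If some edge has $\tilde n\theta_e^2\ge J^{5/4}$, take $x$ to be its indicator. Rule (a) then fires with probability tending to one, since $\ell$ and $\log(KN^2)$ are $O(J)$.

Otherwise $n\ge J^2n^\circ$ forces $\tilde n\|\theta\|_2^2\ge J^2N^{3/2}/2$, and so
$$\sum_e\min(\tilde n\theta_e^2,1)\ge J^{3/4}N^{3/2}/2.$$
The function $m\mapsto\mathbb P(|N(m,1)|\ge\sqrt2)-q_1$ is even, increases in $|m|$, and has a positive second derivative at zero. It is therefore at least a constant multiple of $\min(m^2,1)$. Hence (2) holds with $u=1$.

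For the lower bound, we have $m_e\le L^{-2}$ and $\sum_em_e^2\le N^{3/2}L^{-4}$. Apply Lemma 9 with
$$m_0^2=N^{-1/2}L^{-1},\qquad \eta_v=0,\qquad t_e=3\sqrt L$$
and arbitrary owners. Conditions 1 and 2 are immediate. Since $|H'|\le N^2L^{-3}$ and $\|g_e\|_\infty\le2$, the sum in condition 3 is at most $16/L$. Comparing $g_e$ with its uncapped version $\mathrm e^{-m_e^2/2}\cosh(m_ey)$ gives
$$\operatorname{sd}(g_e)\le\{\cosh(m_e^2)-1\}^{1/2}+\{\mathrm e^{m_e^2}\bar\Phi(t_e-m_e)\}^{1/2}\le m_e^2+N^{-2}.$$
The quantity in condition 4 is thus $O(L^{-2})$. Lemma 8 applies with $A=0$. ∎

*Proof of Theorem 5.* Build a matching $e_1,e_2,\dots$ in $H$ by repeatedly choosing the heaviest edge disjoint from those already chosen. It has at most $k$ edges, with weights $c_1\ge c_2\ge\cdots$. Every $e\in H$ meets some $e_j$ with $c_j\ge\vartheta_e$.

Assign two nodes to each $j$, all distinct, and add $\sqrt2c_j$ to their series $U_{i,t}$ after time $\tau$. Every edge at those two nodes rises by at least $c_j$. Whichever nodes are assigned, the resulting change is nonnegative and lies in $\Theta(\vartheta)$. Each of the two standardised block sums is shifted by $s_j=\sqrt{2n}\,c_j$.

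Let $j_0$ be the number of indices with $s_j^2>\delta L$, and put $E=\sum_{j\le j_0}s_j^2$. If $j_0\ge1$, use the indicator of $\{e_1,\dots,e_{j_0}\}$ in the definition of $n_1$. This gives
$$E\le\frac\delta8(2\Lambda+4j_0L)\le\frac{\delta\Lambda}4+\frac E2.$$
Thus $\delta L<E\le\delta\Lambda/2\le\Lambda/4$. In particular $L<\Lambda$, so $\Lambda_0\sim\Lambda$ by (A2). Whether or not $j_0=0$, we conclude that $E\le\Lambda_0/3$.

Give each shift its own group of $g=\lfloor N/(2k)\rfloor$ nodes, with the groups disjoint. Place each of the $2j_0$ large shifts at a fixed node of its group. Place every other shift at an independent uniform node of its group. Let $P$ and $Q$ be the laws of the $N$ standardised block sums without and with the shifts.

The large shifts have log likelihood ratio distributed as $N(E,2E)$ under $Q$. It is below $\Lambda_0/2$ with probability tending to one. The other groups together have $\chi^2$ divergence at most
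$$(1+N^\delta/g)^{2k}-1\le\exp(8N^{-\delta})-1\to0.$$
Hence $Q\preceq_{\Lambda_0/2}P$. The network is a function of the $N$ node series, so the argument of Lemma 8 applied to those series proves the claim. ∎

*Proof of Corollary 6.* (i) Put $r_0=(\sqrt{2-b}-\sqrt a)^2$, and measure delays in units of $2L/c^2$. The first inequality in (3) gives $n_1\ge2-a-b-o(1)\ge r_0-o(1)$. If $a=0$, the choice $x=\mathbf 1_H/|H|$ gives $n_1\le r_0+o(1)$.

By (4), $D_F$ decreases in both $|F|$ and $k_F$. Since $k_F$ is at most the size of any node cover of $H$, we have $n_2\ge r_0-o(1)$. If $a>0$, the choice $F=H$ gives $n_2\le r_0+o(1)$.

Finally, $n_3=3/2-a-b+o(1)$ if $|H|\ge N^{5/4}$, and $n_3=\infty$ otherwise. When $a+b=5/4$, we have $a\ge1/4$ and hence $r_0\le1/4$, so $n_3$ does not affect the limit.

(ii) Take $\tau=T$ and $\theta=\vartheta$. Assign each edge of $H$ to an endpoint in the cover, and give all edges assigned to one node the same noise series. Make these series, and those of the edges outside $H$, independent. This noise belongs to $\mathcal W$.

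Up to time $\tau+n$, each edge has at most $4T^2=N^{o(1)}$ CUSUM statistics. Each has unit variance and, by Cauchy–Schwarz, a mean of modulus at most $c\sqrt n$. By a union bound, with probability tending to one their moduli are at most
$$c\sqrt n+(\sqrt a+o(1))\sqrt{2L}\ \text{ on }H,\qquad(\sqrt2+o(1))\sqrt{2L}\ \text{ off }H.$$
Both are below the NSM threshold $2\sqrt{\log(t^2p/\alpha)}\ge(2-o(1))\sqrt{2L}$. On this event NSM uses only independent uniform directions. The proof of Theorem 1 of Chen, Okhrin and Wang (2021) bounds by $\alpha$ the probability that such directions ever trigger an alarm. ∎
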